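# Vectors of Poisson–Dirichlet processes with exact marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leisen and Lijoi (2011) proposed a pair of PD(σ, θ) processes, obtained by tilting σ-stable random measures linked by a Lévy copula, and gave its partition probability function. We show that for θ ≠ 0 their expression has total mass larger than one, and we replace it. For every dimension, every σ ∈ (0,1), every θ > −σ and every Lévy measure on the open orthant with σ-stable marginals, we construct a vector with exactly PD(σ, θ) components and find its partition probability function and posterior. The vector is a change of measure of the stable one whenever the Lévy measure has a positive density. For the Lévy–Clayton copula with parameter λ and θ ≠ 0, a single change of measure can serve infinitely many samples if and only if λ ≥ 1/σ, and the exchangeable solution is unique. For compound random measures with i.i.d. scores satisfying a non-vanishing condition on their Mellin transform, we characterize when the marginals can be PD(σ, θ) for every θ > −σ.

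*Keywords:* Bayesian nonparametrics; Compound random measure; Lévy copula; Partial exchangeability; Poisson–Dirichlet process.

## 1. Introduction

Discrete random probability measures are the usual priors for Bayesian inference on clusters and species. The two-parameter Poisson–Dirichlet process PD(σ, θ), with $\sigma\in(0,1)$ and $\theta>-\sigma$, owes much of its popularity to its explicit partition law. A sample of size $n$ forms a given partition with block sizes $n_1,\dots,n_k$ with probability

$$\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}\prod_{j=1}^k(1-\sigma)_{n_j-1},\tag{1}$$

where $(a)_m=a(a+1)\cdots(a+m-1)$; see [13]. With several related samples, one would like a vector of dependent PD(σ, θ) processes and an analogue of (1).

Leisen and Lijoi [11] approached this problem by tilting two σ-stable completely random measures linked by a Lévy copula. Their main theorem is an integral formula for the partition probabilities. Zhu and Leisen [17] carried the approach to higher dimensions. Griffin and Leisen [7] identified the underlying stable vectors, in the Clayton case λ = 1/σ, as compound random measures; see also [15]. Partition and posterior laws for normalized completely random vectors are now well understood [5,12], and a general theory of partially exchangeable partitions is given in [6]. For θ ≠ 0, however, the PD(σ, θ) process is not a normalized completely random measure. Vectors with exact PD marginals are known from stick-breaking [2], and from hierarchical models [4] whose parameters satisfy Pitman's coagulation identity [13]. Neither construction starts from a prescribed Lévy copula.

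Our starting point is that the formula in [11] is not a probability distribution when θ ≠ 0. For the Clayton copula, renormalizing it does not restore the marginals (Proposition 1). A different joint law is therefore needed, and we prove the following.

1. For every dimension, every Lévy measure on the open orthant with σ-stable marginals and every θ > −σ, there is a vector of exact PD(σ, θ) processes obtained by altering finitely many jumps of the stable vector. We find its partition probability function and posterior (Theorems 3, 5 and 9).
2. For an infinite sequence of stable measures with Lévy–Clayton parameter λ, and θ ≠ 0, a change of measure giving PD(σ, θ) marginals exists if and only if λ ≥ 1/σ. The exchangeable solution is unique and explicit (Corollary 8). The value λ = 1/σ, chosen in [11] for tractability, is thus critical.
3. For compound sequences with i.i.d. scores $S$ such that $\mathbb E[S^\sigma]=1$ and $\mathbb E[S^{\sigma+\mathrm is}]$ has no real zero $s$, we give necessary and sufficient conditions for attaining a negative θ, all positive θ, or all θ > −σ (Theorem 6).

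For θ > 0 the construction rests on the gamma mixture representation of Pitman and Yor [14, Proposition 21]. For gamma scores and θ > 0, existence already follows by combining that representation with a directing measure found in [7]. Negative θ lies outside this mixture class; James [8] reaches it in one dimension by a different extension. That θ = 0 is attainable for every score is classical, and the laws invariant under i.i.d. reweighting are studied in [1,16]. Our question is instead which laws are *mapped to* PD(σ, θ) by such a reweighting.

Section 2 constructs the vector and Section 3 gives its partition structure. Section 4 treats compound sequences and the Lévy–Clayton copula, and Section 5 the posterior. Technical lemmas and the proof of Theorem 6 are in the appendices.

## 2. A multivariate PD process

Let α be a non-atomic probability measure on a Polish space $\mathbb X$, and let $\mathbb O=(0,\infty)^d$. Suppose ρ is a measure on $\mathbb O$ with $\int\min(1,\|\boldsymbol y\|)\,\rho(\mathrm d\boldsymbol y)<\infty$. We write $P^\rho$ for the law of

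$$\boldsymbol\mu=(\mu_1,\dots,\mu_d)=\sum_j\boldsymbol y_j\delta_{Z_j},$$

where $(\boldsymbol y_j,Z_j)$ is a Poisson process with intensity $\rho\otimes\alpha$. Put

$$T_i=\mu_i(\mathbb X),\qquad p_i=\mu_i/T_i,\qquad \psi_\rho(\boldsymbol u)=\int(1-e^{-\langle\boldsymbol u,\boldsymbol y\rangle})\,\rho(\mathrm d\boldsymbol y).$$

We use two standard facts about a Poisson process $N$ with σ-finite intensity $m$; see [10].

* *Mecke formula.* If $H\ge0$ and $\sum^{\ne}$ runs over $k$-tuples of distinct points of $N$, then $\mathbb E\sum^{\ne}H(\boldsymbol x,N)=\int\mathbb E\,H(\boldsymbol x,N+\sum_l\delta_{x_l})\,m^k(\mathrm d\boldsymbol x)$.
* *Tilting formula.* If $0\le w\le1$ and $c=\int(1-w)\,\mathrm dm<\infty$, then weighting the law of $N$ by $\prod_{x\in N}w(x)$ gives $e^{-c}$ times the Poisson law with intensity $wm$.

Throughout,

$$\nu_\sigma(\mathrm dy)=\frac{\sigma\,y^{-1-\sigma}}{\Gamma(1-\sigma)}\,\mathrm dy,\qquad r=\frac\theta\sigma,\qquad c_\theta=\frac{\Gamma(\theta+1)}{\Gamma(r+1)}.$$

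For $d=1$ write $P_\sigma=P^{\nu_\sigma}$. Under $P_{\sigma,\theta}=c_\theta T^{-\theta}P_\sigma$, the measure $p=\mu/T$ is a PD(σ, θ) process [14]. Define

$$L(\mu)=\lim_{x\downarrow0}\Gamma(1-\sigma)\,x^\sigma\,\#\{\text{jumps of }\mu\text{ larger than }x\}.$$

Then $L(c\mu)=c^\sigma L(\mu)$, and $L(\mu)=1$ almost surely under $P_\sigma$ by the law of large numbers. Hence, under any law absolutely continuous with respect to $P_\sigma$,

$$\mu=L(p)^{-1/\sigma}p\quad\text{almost surely.}\tag{2}$$

For θ ≠ 0 let $m_\theta(\mathrm dt)=\sigma t^{\theta-1}\mathrm dt/|\Gamma(r)|$ on $(0,\infty)$. For $x>0$,

$$c_\theta x^{-\theta}=\begin{cases}\int e^{-tx}\,m_\theta(\mathrm dt),&\theta>0,\\[2pt] \int(1-e^{-tx})\,m_\theta(\mathrm dt),&\theta<0.\end{cases}\tag{3}$$

From now on ν is a measure on $\mathbb O$ all of whose marginals equal $\nu_\sigma$. For $d=2$ this is the setting of [11]. We call ν *homogeneous* if $\nu(A)=t^\sigma\nu(tA)$ for all $t>0$, as is the case for the Clayton copula.

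The proof of Theorem 1 in [11] integrates the conditional probability of a partition against $c_\theta^2(T_1T_2)^{-\theta}P^\nu$. The resulting expressions, summed over all partitions of the sample, therefore add up to

$$C=c_\theta^2\,\mathbb E^\nu[(T_1T_2)^{-\theta}].$$

**Proposition 1.** *Let $d=2$ and θ ≠ 0. Then $C\in(1,\infty]$. Suppose also that $C<\infty$ and that ν is homogeneous and not concentrated on the diagonal. Then, under the probability proportional to $(T_1T_2)^{-\theta}P^\nu$, the measure $p_1$ is not PD(σ, θ′) for any θ′.*

**Proof.** By (3), for either sign of θ,

$$C-1=\iint\big[e^{-\psi_\nu(s,t)}-e^{-s^\sigma-t^\sigma}\big]\,m_\theta(\mathrm ds)\,m_\theta(\mathrm dt).$$

The integrand is positive, since $s^\sigma+t^\sigma-\psi_\nu(s,t)=\int(1-e^{-sy_1})(1-e^{-ty_2})\,\mathrm d\nu>0$.

If ν is homogeneous, its image under $(y_1,y_2/y_1)$ is the product of $\nu_\sigma$ and a probability law. Given $\mu_1$, with jumps $y_j$, we thus have $T_2=\sum_jy_jW_j$ with i.i.d. non-degenerate $W_j$. Suppose $p_1$ is PD(σ, θ′) under the tilted law. By (2), $\mathbb E^\nu[T_2^{-\theta}\mid\mu_1]$ is then almost surely a finite function of $T_1$.

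By the Mecke formula this remains true after adding two jumps, for Lebesgue-almost all pairs of sizes. Hence there are $s>0$ and a finite random variable $V\ge0$, independent of $(W_1,W_2)$, such that

$$x\mapsto\mathbb E\big[(xW_1+(s-x)W_2+V)^{-\theta}\big]$$

equals a finite constant almost everywhere on $(0,s)$. Since $\mathbb P(W_1\ne W_2)>0$, this contradicts the strict convexity (θ > 0) or strict concavity (θ < 0) of $v\mapsto v^{-\theta}$. □

For instance, $C=3$ when $\mu_1=\mu_2$, σ = 1/2 and θ = 1. The results of [11] for θ = 0 are unaffected.

Instead of multiplying the marginal densities, we couple the ingredients of the mixture (3).

**Definition.** A *splitting* of ν is a measurable family $(\rho_t,\kappa_t)_{t>0}$ of measures on $\mathbb O$ such that:

* every marginal of $\rho_t$ is $e^{-ty}\nu_\sigma(\mathrm dy)$;
* every marginal of $\kappa_t$ is $(1-e^{-ty})\nu_\sigma(\mathrm dy)$, so that $\kappa_t(\mathbb O)=t^\sigma$;
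* $\rho_t$ and ν each exceed $\rho_t\wedge\nu$ by a finite measure.

Put $\nu_t=\rho_t+\kappa_t$. The splitting is *dominated* if $\nu_t\ll\nu$ for all $t$, and *exact* if $\nu_t=\nu$ for all $t$. It is *self-similar* if $\rho_t(A)=t^\sigma\rho_1(tA)$ and $\kappa_t(A)=t^\sigma\kappa_1(tA)$.

**Lemma 2.** *Every ν has a splitting, given by (4) below. This splitting is dominated if ν has a positive Lebesgue density, and self-similar if ν is homogeneous.*

**Proof.** Let $\overline y=\max_iy_i$ and $\underline y=\min_iy_i$. Let $\eta_{i,t}$ and $\zeta_{i,t}$ be the $i$-th marginals of $(e^{-ty_i}-e^{-t\overline y})\nu$ and $(e^{-t\underline y}-e^{-ty_i})\nu$. Their total masses are

$$A_t=\int(1-e^{-t\overline y})\,\mathrm d\nu-t^\sigma\le(d-1)t^\sigma,\qquad B_t=t^\sigma-\int(1-e^{-t\underline y})\,\mathrm d\nu,$$

which do not depend on $i$. Set

$$\rho_t=e^{-t\overline y}\nu+A_t^{1-d}\bigotimes_i\eta_{i,t},\qquad \kappa_t=(1-e^{-t\underline y})\nu+B_t^{1-d}\bigotimes_i\zeta_{i,t},\tag{4}$$

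omitting a product term when its mass $A_t$ or $B_t$ is zero. The marginals are as required. Both $\rho_t$ and ν exceed $e^{-t\overline y}\nu$ by a measure of mass at most $d\,t^\sigma$. Since $\eta_{i,t},\zeta_{i,t}\le\nu_\sigma$, the product terms have Lebesgue densities, which gives domination. Self-similarity follows from the substitution $\boldsymbol y\mapsto t\boldsymbol y$. □

Given a splitting, put $Q_0=P^\nu$ and, for θ ≠ 0,

$$Q_\theta=\int\Lambda_t\,m_\theta(\mathrm dt),\qquad \Lambda_t=\begin{cases}e^{-t^\sigma}P^{\rho_t},&\theta>0,\\ P^{\nu_t}-e^{-t^\sigma}P^{\rho_t},&\theta<0.\end{cases}\tag{5}$$

**Theorem 3.** *For every splitting of ν and every θ > −σ:*

*(a) $Q_\theta$ is a probability measure under which each $\mu_i$ has law $P_{\sigma,\theta}$, so each $p_i$ is PD(σ, θ).*

*(b) $Q_\theta$ and $P^\nu$ admit a coupling in which all but finitely many jumps agree.*

*(c) If the splitting is dominated, then $Q_\theta\ll P^\nu$.*

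**Proof.** Assume θ ≠ 0. For θ < 0, take independent $\boldsymbol\mu'\sim P^{\rho_t}$ and $\boldsymbol\mu''\sim P^{\kappa_t}$. Then $\Lambda_t$ is the law of $\boldsymbol\mu'+\boldsymbol\mu''$ restricted to the event $\{\boldsymbol\mu''\ne0\}$. So $\Lambda_t$ is a positive measure for both signs of θ. By the tilting formula, its $i$-th marginal is $e^{-tT}P_\sigma$ for θ > 0 and $(1-e^{-tT})P_\sigma$ for θ < 0. Now (a) follows from (3).

Under the normalized $\Lambda_t$, and also under $P^\nu$, the vector is the sum of a $P^{\rho_t\wedge\nu}$ vector and an independent vector with finitely many jumps. Using the same first summand gives (b).

The tilting formula gives $P^{\rho_t\wedge\nu}\ll P^\nu$. If the splitting is dominated, the additional jumps, given their number $k$, have a law absolutely continuous with respect to $(\nu\otimes\alpha)^k$. By the Mecke formula, adding such jumps preserves absolute continuity with respect to $P^\nu$. This proves (c). □

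In a fixed dimension the splitting is in general not unique. Section 4 identifies a canonical one for the Clayton copula with λ ≥ 1/σ.

## 3. Partition structure

Given $(p_1,\dots,p_d)$, draw independent i.i.d. samples of sizes $n_1,\dots,n_d\ge1$, the $i$-th from $p_i$. Fix a partition π of all the observations into $k$ blocks. Let $\boldsymbol n_j=(n_{j,1},\dots,n_{j,d})\ne\boldsymbol0$ count the members of block $j$ in each sample. We write $\Pi(\boldsymbol n_1,\dots,\boldsymbol n_k)$ for the probability that the ties in the data generate π, and $\boldsymbol Z^*=(Z_1^*,\dots,Z_k^*)$ for the values attached to the blocks. With $\boldsymbol y^{\boldsymbol m}=\prod_iy_i^{m_i}$, define

$$g_\rho(\boldsymbol m;\boldsymbol u)=\int\boldsymbol y^{\boldsymbol m}e^{-\langle\boldsymbol u,\boldsymbol y\rangle}\rho(\mathrm d\boldsymbol y),\qquad F_\rho(\boldsymbol u)=e^{-\psi_\rho(\boldsymbol u)}\prod_{j=1}^kg_\rho(\boldsymbol n_j;\boldsymbol u),\qquad \omega(\mathrm d\boldsymbol u)=\prod_{i=1}^d\frac{u_i^{n_i-1}}{\Gamma(n_i)}\,\mathrm du_i.$$

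Put $\rho^{\boldsymbol u}=e^{-\langle\boldsymbol u,\boldsymbol y\rangle}\rho$. For $\boldsymbol x\in\mathbb X^k$, let $P^\rho_{\boldsymbol u,\boldsymbol x}$ be the law of $\boldsymbol\mu^*+\sum_j\boldsymbol M_j\delta_{x_j}$, where $\boldsymbol\mu^*\sim P^{\rho^{\boldsymbol u}}$, the law of $\boldsymbol M_j$ is proportional to $\boldsymbol y^{\boldsymbol n_j}\rho^{\boldsymbol u}(\mathrm d\boldsymbol y)$, and all terms are independent.

The next lemma is the known description of a normalized completely random vector [5,9,12]. We include its short proof.

**Lemma 4.** *If $\rho(\mathbb O)=\infty$ and $H\ge0$ is measurable, then under the prior $P^\rho$*

$$\mathbb E\big[H(\boldsymbol\mu,\boldsymbol Z^*);\ \text{the partition is }\pi\big]=\iint F_\rho(\boldsymbol u)\int H(\boldsymbol\mu,\boldsymbol x)\,P^\rho_{\boldsymbol u,\boldsymbol x}(\mathrm d\boldsymbol\mu)\ \alpha^k(\mathrm d\boldsymbol x)\,\omega(\mathrm d\boldsymbol u).$$

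**Proof.** The left side equals

$$\mathbb E\sum\nolimits^{\ne}_{l_1,\dots,l_k}H(\boldsymbol\mu,Z_{l_1},\dots,Z_{l_k})\prod_j\boldsymbol y_{l_j}^{\boldsymbol n_j}\prod_iT_i^{-n_i}.$$

Insert $\prod_iT_i^{-n_i}=\int e^{-\langle\boldsymbol u,\boldsymbol T\rangle}\omega(\mathrm d\boldsymbol u)$ and apply the Mecke formula. The $j$-th selected jump contributes $\boldsymbol y^{\boldsymbol n_j}\rho^{\boldsymbol u}(\mathrm d\boldsymbol y)\,\alpha(\mathrm dx_j)$. By the tilting formula, the remaining jumps contribute $e^{-\psi_\rho(\boldsymbol u)}P^{\rho^{\boldsymbol u}}$. □

The main result replaces Theorem 1 of [11].

**Theorem 5.** *Let θ > −σ, θ ≠ 0, and let the prior be $Q_\theta$ for any splitting of ν. Then*

$$\Pi(\boldsymbol n_1,\dots,\boldsymbol n_k)=\iint\Phi(t,\boldsymbol u)\,\omega(\mathrm d\boldsymbol u)\,m_\theta(\mathrm dt),\qquad \Phi=\begin{cases}e^{-t^\sigma}F_{\rho_t},&\theta>0,\\ F_{\nu_t}-e^{-t^\sigma}F_{\rho_t},&\theta<0,\end{cases}\tag{6}$$

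*and $\Phi>0$. If the splitting is self-similar, then*

$$\Pi(\boldsymbol n_1,\dots,\boldsymbol n_k)=(r)_k\int_{\mathbb O}\left[\frac{\prod_jg_{\rho_1}(\boldsymbol n_j;\boldsymbol u)}{(1+\psi_{\rho_1}(\boldsymbol u))^{r+k}}-\mathbb 1_{\{\theta<0\}}\frac{\prod_jg_{\nu_1}(\boldsymbol n_j;\boldsymbol u)}{\psi_{\nu_1}(\boldsymbol u)^{r+k}}\right]\omega(\mathrm d\boldsymbol u).\tag{7}$$

**Proof.** By Lemma 4, the probability of π under $P^\rho$ is $\int F_\rho\,\mathrm d\omega\le1$. Its mass under $\Lambda_t$ is therefore $\int\Phi(t,\cdot)\,\mathrm d\omega$, and (6) follows from (5). Positivity for θ < 0 holds because $g_{\nu_t}\ge g_{\rho_t}>0$ and $\psi_{\nu_t}=\psi_{\rho_t}+\psi_{\kappa_t}<\psi_{\rho_t}+t^\sigma$.

For a self-similar splitting, with $|\boldsymbol m|=\sum_im_i$,

$$\psi_{\rho_t}(t\boldsymbol u)=t^\sigma\psi_{\rho_1}(\boldsymbol u),\qquad g_{\rho_t}(\boldsymbol m;t\boldsymbol u)=t^{\sigma-|\boldsymbol m|}g_{\rho_1}(\boldsymbol m;\boldsymbol u),$$

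and likewise for $\nu_t$. Replace $\boldsymbol u$ by $t\boldsymbol u$ in (6). Since Φ > 0, we may integrate in $t$ first. As $r+k>0$, each term is integrable in $t$ for fixed $\boldsymbol u$, and

$$\int t^{k\sigma}e^{-ct^\sigma}m_\theta(\mathrm dt)=|(r)_k|\,c^{-r-k}\qquad(c>0).$$

The sign of $(r)_k$ is that of θ, which gives (7). □

For θ < 0 the two terms in (7) must be kept under one integral sign. For θ = 0, Lemma 4 gives $\Pi=\int F_\nu\,\mathrm d\omega$, in agreement with [11]. For $d=2$, formula (7) is a double integral, like the one it replaces.

By Theorem 3(a), each sample on its own follows (1), so two observations from the same sample tie with probability $(1-\sigma)/(1+\theta)$. The correlation is the ratio of the tie probabilities across and within samples [6, Proposition 4]. Thus, for $d=2$ and $0<\alpha(B)<1$,

$$\operatorname{corr}(p_1(B),p_2(B))=\frac{1+\theta}{1-\sigma}\,\Pi\big((1,1)\big).$$

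## 4. Compound sequences and the Lévy–Clayton copula

A prior for grouped data should be able to accommodate further groups. We therefore ask when a single change of measure works for infinitely many components.

Let $S>0$ satisfy $\mathbb E[S^\sigma]=1$, and let $S_{i,j}$ be independent copies of $S$, called scores. Independently, let $(z_j,Z_j)$ be a Poisson process with intensity $\nu_\sigma\otimes\alpha$. Write $\mathbb P$ for the joint law and, following [7], put

$$\mu_i=\sum_jz_jS_{i,j}\delta_{Z_j},\qquad i\ge1.\tag{8}$$

Define $Kf(z)=\mathbb Ef(zS)$, and define the measure $\xi K$ by $(\xi K)(f)=\xi(Kf)$. A change of variable gives

$$(q\nu_\sigma)K(\mathrm dy)=\mathbb E[S^\sigma q(y/S)]\,\nu_\sigma(\mathrm dy).\tag{9}$$

In particular $\nu_\sigma K=\nu_\sigma$. Hence $(\mu_1,\dots,\mu_d)$ has law $P^\nu$ for a homogeneous ν with marginals $\nu_\sigma$.

We say that θ is *attainable by a change of measure* if every $p_i$ is PD(σ, θ) under some probability $\mathbb Q\ll\mathbb P$.

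We say that θ is *attainable* if $(z_j,Z_j)$ in (8) can be replaced by a random sequence $(w_j,Z_j)$ so that the $\mu_i$ are finite and the $p_i$ are PD(σ, θ). Here the $w_j$ are positive, the $Z_j$ are distinct, and the sequence is independent of the scores; its law is otherwise arbitrary. We then call $(p_i)_{i\ge1}$ a *compound PD(σ, θ) sequence*.

Both notions are governed by the equation

$$\mathbb E[S^\sigma q(y/S)]=e^{-y}\quad\text{for almost every }y>0.\tag{10}$$

**Theorem 6.** *Suppose $\mathbb E[S^{\sigma+\mathrm is}]\ne0$ for all real $s$.*

*(a) If θ is attainable by a change of measure $\mathbb Q$, then it is attainable. If the $p_i$ are exchangeable under $\mathbb Q$, they have the law of a compound PD(σ, θ) sequence.*

*(b) For each $\theta\in(-\sigma,0)$, both notions of attainability are equivalent to the existence of a measurable solution of (10) with $|q|\le1$.*

*(c) If θ > 0 is attainable, so is every $\theta'\in(0,\theta)$. All θ > 0 are attainable if and only if $\xi K=e^{-y}\nu_\sigma(\mathrm dy)$ for some positive measure ξ.*

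*(d) All θ > −σ are attainable if and only if (10) has a measurable solution with $0\le q\le1$. Each θ ≠ 0 is then attained by the change of measure with density*

$$h_\theta=\begin{cases}\int\prod_jq(tz_j)\,m_\theta(\mathrm dt),&\theta>0,\\[2pt] \int\big[1-\prod_jq(tz_j)\big]\,m_\theta(\mathrm dt),&\theta<0.\end{cases}\tag{11}$$

*Under it, for every $d$, the vector $(\mu_1,\dots,\mu_d)$ has the law $Q_\theta$ of the exact self-similar splitting with*

$$\rho_t(A)=\int\mathbb P\big[z(S_{1,1},\dots,S_{d,1})\in A\big]\,q(tz)\,\nu_\sigma(\mathrm dz).\tag{12}$$

*(e) If $\xi\mapsto\xi K$ is one-to-one on positive measures with locally finite image, then for each θ there is at most one compound PD(σ, θ) sequence, in law.*

The proof is in Appendix B. For general scores the theorem does not locate the right endpoint of the attainable interval when that endpoint is finite. For powers of gamma variables the answer is complete. Let $G_\phi$ denote a gamma variable with shape φ and unit scale.

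**Theorem 7.** *Let $S=aG_\phi^{1/\beta}$, where $\phi,\beta>0$ and $a^\sigma=\Gamma(\phi)/\Gamma(\phi+\sigma/\beta)$.*

* *A value θ > 0 is attainable if and only if $\beta\ge1$.*
* *A value $\theta\in(-\sigma,0)$ is attainable if and only if $\beta\ge1$ and $\beta\phi\ge1-\sigma$.*

*The compound sequence is then unique in law. If $\beta\ge1$ and $\beta\phi\ge1-\sigma$, Theorem 6(d) applies with*

$$q(z)=\mathbb E\big[(1-(az)^\beta\Sigma)_+^{\,b-1}\big],\qquad b=\phi+\sigma/\beta.\tag{13}$$

*Here $\mathbb Ee^{-x\Sigma}=\exp(-x^{1/\beta})$ and $x_+^{b-1}=x^{b-1}\mathbb 1_{\{x>0\}}$.*

For β = 1 one has Σ = 1, and $q\nu_\sigma$ is, up to scaling, the directing measure that gives generalized gamma marginals in [7].

**Proof.** The Mellin transform $\mathbb E[S^s]=a^s\Gamma(\phi+s/\beta)/\Gamma(\phi)$ has no zeros, so Theorem 6 applies. The measure $\xi K$ has density

$$\frac{\beta y^{\beta\phi-1}}{\Gamma(\phi)}\int(aw)^{-\beta\phi}e^{-(y/aw)^\beta}\,\xi(\mathrm dw).\tag{14}$$

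The integral is a Laplace transform in $y^\beta$, so it determines ξ. Theorem 6(e) gives uniqueness.

*Necessity of β ≥ 1.* Let θ ≠ 0 be attainable. Lemma 10 in Appendix A, with $k=2$, and (14) give a positive measure $M$ such that

$$J(y_1+y_2)=(y_1y_2)^{\sigma+\beta\phi}\int e^{-y_1^\beta v_1-y_2^\beta v_2}\,M(\mathrm dv_1,\mathrm dv_2),\tag{15}$$

where $J$ is defined in (A.2). This holds for almost all $y_1,y_2>0$. The integral is monotone in each variable, hence finite and continuous everywhere, so (15) holds for all $y_1,y_2>0$.

Suppose β < 1. The right side of (15) is holomorphic where $y_l\notin(-\infty,0]$ and $\operatorname{Re}y_l^\beta>0$ for $l=1,2$. For each variable this region contains the right half-plane and neighbourhoods of $\pm\mathrm i$. Since $J$ is holomorphic in the right half-plane, (15) extends to $\operatorname{Re}y_1,\operatorname{Re}y_2>0$. Taking $y_1=s/2+\mathrm i$ and $y_2=s/2-\mathrm i$ shows that $J(s)$ extends holomorphically to a neighbourhood of $0$. But for $n\ge1$,

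$$|J^{(n)}(0+)|=\int t^ne^{-t^\sigma}m_\theta(\mathrm dt)=\frac{\Gamma(r+n/\sigma)}{|\Gamma(r)|}.$$

As σ < 1, the Taylor series of $J$ at $0$ has radius of convergence zero, a contradiction.

*The case β ≥ 1.* Put $\gamma=1/\beta$ and $x=y^\beta$. Weighting by $S^\sigma$ turns $G_\phi$ into $G_b$, so (10) reads

$$\int_0^\infty e^{-xv}\,\frac{v^{b-1}}{\Gamma(b)}\,q(v^{-\gamma}/a)\,\mathrm dv=x^{-b}e^{-x^\gamma}.$$

The right side is the Laplace transform of $\mathbb E[(v-\Sigma)_+^{b-1}]/\Gamma(b)$. Hence (13) is a non-negative solution, and every bounded solution agrees with it almost everywhere. By (9) and Theorem 6(c), all θ > 0 are attainable.

Replacing $q$ by $1-q$ in the last integral gives

$$x^{-b}(1-e^{-x^\gamma})=x^{\gamma-b}\int_0^1e^{-sx^\gamma}\,\mathrm ds.$$

By Bernstein's theorem, $q\le1$ almost everywhere exactly when this function is completely monotone. If $b\ge\gamma$, it is a product of completely monotone functions. If $b<\gamma$, it is positive and tends to zero at the origin, so it is not completely monotone. Finally, $b\ge\gamma$ means $\beta\phi\ge1-\sigma$, and Theorem 6(b) completes the proof. □

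Now take φ = 1, and write $\|\boldsymbol y\|_\beta=(\sum_iy_i^\beta)^{1/\beta}$. The scores are Weibull, and

$$\mathbb P[zS_{i,1}>y_i\text{ for all }i\le d]=\mathbb P[zS>\|\boldsymbol y\|_\beta].\tag{16}$$

Integrating against $\nu_\sigma$ shows that ν has tail integral $\|\boldsymbol y\|_\beta^{-\sigma}/\Gamma(1-\sigma)$. Its Lévy copula is therefore the Clayton copula $(\sum_ix_i^{-\lambda})^{-1/\lambda}$ with $\lambda=\beta/\sigma$. This Weibull representation is familiar from the negative logistic model of extreme value theory [3].

**Corollary 8.** *Let $(\mu_i)_{i\ge1}$ be σ-stable random measures whose finite subvectors have the Lévy–Clayton copula with parameter λ > 0. Let θ > −σ, θ ≠ 0. There is an absolutely continuous change of the law of the sequence making every $p_i$ a PD(σ, θ) process if and only if*

$$\lambda\ge1/\sigma.$$

*In that case exactly one exchangeable law of $(p_i)_{i\ge1}$ arises in this way. For every $d$, its partition probability function is (7), with $\nu_1=\nu$ and*

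$$\rho_1\Big(\prod_i(y_i,\infty)\Big)=\int_{\|\boldsymbol y\|_{\lambda\sigma}}^\infty e^{-x}\,\nu_\sigma(\mathrm dx).\tag{17}$$

**Proof.** Realize the sequence as (8) with φ = 1 and β = λσ. Since β ≥ 1 implies $\beta\phi\ge1-\sigma$, the criterion and uniqueness follow from Theorem 7 and Theorem 6(a),(d). Formula (17) follows from (12), (16), (9) and (10). □

**Example 1 (λ = 1/σ).** This is the case evaluated in Theorem 3 of [11]. The scores are exponential and $q(z)=(1-az)_+^\sigma$. For distinct $u_1,\dots,u_d$, put

$$\Psi_\varepsilon(\boldsymbol u)=\sum_ie_i(\boldsymbol u)(\varepsilon+u_i)^\sigma,\qquad e_i(\boldsymbol u)=\frac{u_i^{d-1}}{\prod_{l\ne i}(u_i-u_l)}.$$

As in [7], use the partial fraction expansion $\prod_i(1+xu_i)^{-1}=\sum_ie_i(\boldsymbol u)(1+xu_i)^{-1}$, in which $\sum_ie_i=1$. It gives $1+\psi_{\rho_1}=\Psi_1$ and $\psi_\nu=\Psi_0$. Since $g_\rho(\boldsymbol m;\cdot)=(-1)^{|\boldsymbol m|-1}\partial^{\boldsymbol m}\psi_\rho$, the integrand in (7) is elementary. With $n=\sum_in_i$,

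$$\Pi=(-1)^{n-k}(r)_k\int_{\mathbb O}\left[\frac{\prod_j\partial^{\boldsymbol n_j}\Psi_1}{\Psi_1^{\,r+k}}-\mathbb 1_{\{\theta<0\}}\frac{\prod_j\partial^{\boldsymbol n_j}\Psi_0}{\Psi_0^{\,r+k}}\right]\mathrm d\omega.$$

**Example 2 (two samples, any λ > 0).** For $d=2$ and $R=\|\boldsymbol y\|_{\lambda\sigma}$, the mixed derivative of (17) gives

$$\rho_1(\mathrm d\boldsymbol y)=e^{-R}\Big(1+\frac{R}{\sigma(1+\lambda)}\Big)\,\nu(\mathrm d\boldsymbol y).$$

This measure is positive for every λ > 0, and its density with respect to ν differs from one by $O(\min(1,R))$. Together with $\kappa_1$ from (4), it generates a dominated self-similar splitting. If $\sigma(1+\lambda)\ge1$, then $\rho_1\le\nu$, and taking $\kappa_1=\nu-\rho_1$ makes the splitting exact. The obstruction in Corollary 8 thus concerns infinitely many samples only.

## 5. A posterior characterization

Return to a general splitting. Suppose the data $\boldsymbol D$ generate the partition π, with block values $\boldsymbol Z^*$. Given $\boldsymbol D$, let $(t,\boldsymbol u)$ have law proportional to $\Phi(t,\boldsymbol u)\,\omega(\mathrm d\boldsymbol u)\,m_\theta(\mathrm dt)$.

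For θ < 0 we also need the following random elements. Given $(t,\boldsymbol u)$, take $\boldsymbol\mu'\sim P^{\rho_t^{\boldsymbol u}}$, $\boldsymbol\mu''\sim P^{\kappa_t^{\boldsymbol u}}$ and pairs $(I_j,\boldsymbol M_j)$, $j\le k$, all independent, with

$$\mathbb P[I_j=0,\boldsymbol M_j\in\mathrm d\boldsymbol y]=\frac{\boldsymbol y^{\boldsymbol n_j}\rho_t^{\boldsymbol u}(\mathrm d\boldsymbol y)}{g_{\nu_t}(\boldsymbol n_j;\boldsymbol u)},\qquad \mathbb P[I_j=1,\boldsymbol M_j\in\mathrm d\boldsymbol y]=\frac{\boldsymbol y^{\boldsymbol n_j}\kappa_t^{\boldsymbol u}(\mathrm d\boldsymbol y)}{g_{\nu_t}(\boldsymbol n_j;\boldsymbol u)}.$$

Let $E$ be the event that $\boldsymbol\mu''\ne0$ or some $I_j=1$.

**Theorem 9.** *Under the prior $Q_\theta$, θ ≠ 0, the posterior of $\boldsymbol\mu$ is the mixture over $(t,\boldsymbol u)$ of:*

* *the law $P^{\rho_t}_{\boldsymbol u,\boldsymbol Z^*}$, if θ > 0;*
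* *the law of $\boldsymbol\mu'+\boldsymbol\mu''+\sum_j\boldsymbol M_j\delta_{Z_j^*}$ conditioned on $E$, if θ < 0.*

**Proof.** By Lemma 4 and (5), on the event that the partition is π, the joint law of $(\boldsymbol Z^*,\boldsymbol\mu)$ is

$$\alpha^k(\mathrm d\boldsymbol x)\iint\Xi_{t,\boldsymbol u,\boldsymbol x}(\mathrm d\boldsymbol\mu)\,\omega(\mathrm d\boldsymbol u)\,m_\theta(\mathrm dt).$$

For θ > 0 one has $\Xi=\Phi(t,\boldsymbol u)P^{\rho_t}_{\boldsymbol u,\boldsymbol x}$, which proves the first case. For θ < 0,

$$\Xi=F_{\nu_t}(\boldsymbol u)P^{\nu_t}_{\boldsymbol u,\boldsymbol x}-e^{-t^\sigma}F_{\rho_t}(\boldsymbol u)P^{\rho_t}_{\boldsymbol u,\boldsymbol x}.$$

The sum $\boldsymbol\mu'+\boldsymbol\mu''+\sum_j\boldsymbol M_j\delta_{x_j}$ has law $P^{\nu_t}_{\boldsymbol u,\boldsymbol x}$, and its law given $E^c$ is $P^{\rho_t}_{\boldsymbol u,\boldsymbol x}$. Since $\kappa_t^{\boldsymbol u}(\mathbb O)=t^\sigma-\psi_{\kappa_t}(\boldsymbol u)$,

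$$\mathbb P(E^c)=e^{-t^\sigma+\psi_{\kappa_t}(\boldsymbol u)}\prod_j\frac{g_{\rho_t}(\boldsymbol n_j;\boldsymbol u)}{g_{\nu_t}(\boldsymbol n_j;\boldsymbol u)}=\frac{e^{-t^\sigma}F_{\rho_t}(\boldsymbol u)}{F_{\nu_t}(\boldsymbol u)}.$$

Hence Ξ is $\Phi(t,\boldsymbol u)$ times the law of that sum given $E$. □

## Appendix A. Technical results

Let $\mathcal F$ be the space of bounded, continuous, $\nu_\sigma$-integrable functions on $(0,\infty)$. Let $C_c^+$ consist of the non-negative ones with compact support. Choose $N>1$ with $\mathbb P(1/N\le S\le N)\ge1/2$. For bounded continuous $v\ge0$, put $v^*(y)=\sup_{y/N\le z\le Ny}v(z)$. Then $v^*$ is bounded and continuous, and

$$v\le2K(v^*),\qquad (Kv)^*\le K(v^*).\tag{A.1}$$

For θ ≠ 0, with $T$ distributed as under $P_\sigma$, formula (3) gives

$$J(s):=c_\theta\mathbb E[(T+s)^{-\theta}]=\begin{cases}\int e^{-t^\sigma-ts}\,m_\theta(\mathrm dt),&\theta>0,\\[2pt] \int(1-e^{-t^\sigma-ts})\,m_\theta(\mathrm dt),&\theta<0.\end{cases}\tag{A.2}$$

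For θ = 0 put $J=1$. In all cases $J(0)=1$.

**Lemma 10.** *In any compound PD(σ, θ) sequence, the weights $w_j$ can be rescaled, without changing the $p_i$, so that $\mu_1\sim P_{\sigma,\theta}$. Then, for Borel sets $B_l$ and functions $f_l$ that are all non-negative or all in $\mathcal F$,*

$$\mathbb E\sum\nolimits^{\ne}_{j_1,\dots,j_k}\prod_{l=1}^kKf_l(w_{j_l})\mathbb 1_{B_l}(Z_{j_l})=\int J(y_1+\dots+y_k)\prod_{l=1}^k\alpha(B_l)f_l(y_l)\,\nu_\sigma(\mathrm dy_l).\tag{A.3}$$

*If every $f_l$ equals $|f|$ for some $f\in\mathcal F$, both sides are at most $C_f^k$ for a constant $C_f$.*

**Proof.** The limit $L(\mu_1)=T_1^\sigma L(p_1)$ exists and lies in $(0,\infty)$ almost surely. It is unaffected by changing finitely many scores. By Kolmogorov's zero–one law, applied conditionally, it is almost surely a function of $(w_j,Z_j)_j$. Multiply every $w_j$ by $L(\mu_1)^{-1/\sigma}$. The new weights are still independent of the scores, and now $\mu_1=L(p_1)^{-1/\sigma}p_1$. By (2), $\mu_1\sim P_{\sigma,\theta}$.

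For non-negative $f_l$, the left side of (A.3) is the corresponding sum over the jumps of $\mu_1$, with $f_l$ in place of $Kf_l$. The Mecke formula gives the right side.

If θ ≥ 0, then $J\le1$. If θ < 0, then $J(\sum_ly_l)\le1+c_\theta\sum_ly_l^{|\theta|}$, and $\int|f|\,y^{|\theta|}\,\mathrm d\nu_\sigma<\infty$ for $f\in\mathcal F$ because $|\theta|<\sigma$. This gives the bound, and absolute convergence extends (A.3) to signed functions. □

**Lemma 11.** *Let η be a measure with $0\le\eta\le2\nu_\sigma$. Suppose $\eta(f)\ge0$ whenever $f\in\mathcal F$ and $Kf\ge0$. Then $\eta=\xi K$ for some positive measure ξ.*

**Proof.** The rule $\ell(Kf)=\eta(f)$ defines a positive linear functional on $K\mathcal F$. It is well defined, since the hypothesis applies to $\pm f$ when $Kf=0$. Let $\mathcal V$ be the space of continuous $v$ with $|v|\le Kf$ for some $f\in\mathcal F$. By the extension theorem of M. Riesz, a positive functional on a majorizing subspace extends positively, so ℓ extends to $\mathcal V$. By (A.1), $\mathcal V$ contains all compactly supported continuous functions. On these, ℓ is integration against a Radon measure ξ.

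Fix $f\in C_c^+$. Choose $\chi_n\in C_c^+$ increasing to one, with $\chi_n=1$ on $[1/n,n]$, and put $v_n=(1-\chi_n)Kf$. Then $v_n^*\to0$ pointwise, and $v_n^*\le K(f^*)$, which is $\nu_\sigma$-integrable. Hence

$$0\le\ell(v_n)\le2\eta(v_n^*)\to0.$$

Therefore $\eta(f)=\lim_n[\xi(\chi_nKf)+\ell(v_n)]=\xi(Kf)$. □

**Lemma 12.** *Suppose $\mathbb E[S^{\sigma+\mathrm is}]\ne0$ for all real $s$. If ξ is a positive measure with $\xi K=\nu_\sigma$, then $\xi=\nu_\sigma$.*

**Proof.** For $f\in C_c^+$, put $H(x)=x^{-\sigma}\int f(xz)\,\xi(\mathrm dz)$. By (A.1), $H\le2\nu_\sigma(f^*)$. So ξ is Radon, and $H$ is bounded and continuous. The hypothesis $\xi K=\nu_\sigma$ gives $\mathbb E[S^\sigma H(xS)]=\nu_\sigma(f)$ for all $x>0$.

In logarithmic coordinates, $H-\nu_\sigma(f)$ is thus annihilated by convolution with a probability measure whose Fourier transform has no zeros. After a further Gaussian convolution, it is annihilated by an $L^1$ function with the same property. By Wiener's Tauberian theorem, the translates of that function span a dense subspace of $L^1$. Hence $H\equiv\nu_\sigma(f)$. Take $x=1$. □

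## Appendix B. Proof of Theorem 6

For $f\in\mathcal F$, put $A_f(t)=\int f(y)e^{-ty}\nu_\sigma(\mathrm dy)$. This function is bounded and continuous on $[0,\infty)$, and $|A_f(t)-A_f(0)|\le\|f\|_\infty t^\sigma$.

**(a)** Let $h=\mathrm d\mathbb Q/\mathrm d\mathbb P$, and let $\mathcal G$ be generated by $(z_j,Z_j)_j$. Put $\bar h=\mathbb E[h\mid\mathcal G]$. Let $h^{(n)}$ be the conditional expectation of $h$ given $\mathcal G$ and the scores $S_{i,j}$ with $i\le n$. The $p_i$ are i.i.d. given $\mathcal G$, so for bounded measurable $f$,

$$\mathbb E[h^{(n)}f(p_{n+1},\dots,p_{n+d})]=\mathbb E[\bar h\,f(p_1,\dots,p_d)].$$

Since $h^{(n)}\to h$ in $L^1$, the $\mathbb Q$-law of $(p_{n+1},\dots,p_{n+d})$ converges in total variation to the $\bar h\mathbb P$-law of $(p_1,\dots,p_d)$. Under $\bar h\mathbb P$ the scores keep their law and remain independent of $\mathcal G$. Taking $d=1$ shows that θ is attainable. General $d$ gives the second claim.

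**(b)** Suppose first that $q$ solves (10) and $|q|\le1$. By (9), and because $K$ preserves total mass,

$$\int(1-q(tz))\,\nu_\sigma(\mathrm dz)=t^\sigma.\tag{B.1}$$

For each $t$, the product $\prod_jq(tz_j)$ therefore converges almost surely to a value in $[-1,1]$. So the second line of (11) defines $h_\theta\ge0$.

The points $(z_jS_{i,j},Z_j,S_{i,j})$ form a Poisson process with intensity $\nu_\sigma(\mathrm dy)\,\alpha(\mathrm dx)\,s^\sigma\mathbb P(S\in\mathrm ds)$. Given $\mu_i$, the scores attached to its jumps are thus i.i.d. with law $s^\sigma\mathbb P(S\in\mathrm ds)$. By (10) and bounded convergence,

$$\mathbb E\Big[\prod_jq(tz_j)\,\Big|\,\mu_i\Big]=e^{-tT_i}.$$

By (3), $\mathbb E[h_\theta\mid\mu_i]=c_\theta T_i^{-\theta}$ for every $i$. Hence θ is attainable by a change of measure, and attainable by (a).

Conversely, let θ < 0 be attainable. Take $f\in\mathcal F$ with $Kf\ge0$, and write $A=A_f$. Then $A(0)=\nu_\sigma(Kf)\ge0$. By (A.2) and (A.3), for every $k$,

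$$0\le\int\big[A(0)^k-e^{-t^\sigma}A(t)^k\big]\,m_\theta(\mathrm dt).\tag{B.2}$$

We claim that $|A(1)|\le A(0)$. If $A(0)=0$, this follows from $k=2$. Otherwise normalize so that $A(0)=1$, and let $k$ be even. Convexity gives $A^k\ge1+k(A-1)$. Together with $xe^{-x}\le1-e^{-x}$, this yields

$$1-e^{-t^\sigma}A(t)^k\le(1+k\|f\|_\infty)(1-e^{-t^\sigma}).$$

If $|A(1)|>1$, then $|A|\ge1+\varepsilon$ on a compact interval $I\subset(0,\infty)$ around $1$. Apply the last bound outside $I$ and recall that $J(0)=1$. The integral in (B.2) is then at most

$$1+k\|f\|_\infty+m_\theta(I)-(1+\varepsilon)^k\int_Ie^{-t^\sigma}m_\theta(\mathrm dt).$$

This is negative for large even $k$, which proves the claim.

Consequently both measures $(1\pm e^{-y})\nu_\sigma$ satisfy the hypothesis of Lemma 11. Write them as $\xi_\pm K$. Lemma 12 gives $\xi_++\xi_-=2\nu_\sigma$. Hence $\xi_-=(1-q)\nu_\sigma$ for some $q$ with $|q|\le1$, and (9) gives (10).

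**(c)** Let θ > 0 be attained by $(w_j,Z_j)$, rescaled as in Lemma 10. Let $0<\theta'<\theta$ and $f(y)=y^{\sigma+\theta-\theta'}$. Consider the measure on configurations

$$\mathbb E\sum_jKf(w_j)\,\mathbb 1\big\{\{(w_l,Z_l):l\ne j\}\in\cdot\,\big\}.$$

Multiplying the weights by independent scores turns it into $\mathbb E\sum_jf(y_j)\mathbb 1\{\mu_1-y_j\delta_{Z_j}\in\cdot\,\}$, where $y_j=w_jS_{1,j}$. By the Mecke formula, the latter has $P_\sigma$-density

$$c_\theta\int f(y)(T+y)^{-\theta}\nu_\sigma(\mathrm dy)=\frac{c_\theta\,\sigma\,\Gamma(\theta-\theta')\Gamma(\theta')}{\Gamma(1-\sigma)\Gamma(\theta)}\,T^{-\theta'}.$$

So the measure on configurations is finite and non-zero, and its normalization attains θ′.

Suppose all θ > 0 are attainable, and take $f\in\mathcal F$ with $Kf\ge0$. The function $f(r^{1/\sigma}\,\cdot)$ has the same two properties, and $e^{-t^\sigma}m_\theta(\mathrm dt)$ is the law of $G_r^{1/\sigma}$. Hence (A.3) with $k=1$ gives

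$$\mathbb E\,A_f\big((G_r/r)^{1/\sigma}\big)\ge0.$$

Letting $r\to\infty$ yields $A_f(1)\ge0$. By Lemma 11, $e^{-y}\nu_\sigma=\xi K$ for some ξ.

Conversely, such a ξ is Radon by (A.1), and $\xi_t(B)=t^\sigma\xi(tB)$ satisfies $\xi_tK=e^{-ty}\nu_\sigma$. Draw $t=G_r^{1/\sigma}$, and then a Poisson process $(w_j,Z_j)$ with intensity $\xi_t\otimes\alpha$. By the tilting formula and (3), $\mu_1\sim P_{\sigma,\theta}$.

**(d)** If all θ > −σ are attainable, take $q$ from (b) and ξ from (c). Then $(\xi+(1-q)\nu_\sigma)K=\nu_\sigma$. Lemma 12 gives $\xi=q\nu_\sigma$, so $q\ge0$ almost everywhere. By (9), changing $q$ on a null set does not affect (10).

Conversely, let $0\le q\le1$ solve (10). Define $\rho_t$ by (12), and $\kappa_t$ by the same formula with $1-q$ in place of $q$. By (9) and (B.1), this is an exact self-similar splitting. By the tilting formula, the image of $\prod_jq(tz_j)\,\mathbb P$ under $(\mu_1,\dots,\mu_d)$ is $e^{-t^\sigma}P^{\rho_t}$. Comparing (11) with (5) shows that the image of $h_\theta\mathbb P$ is $Q_\theta$. Theorem 3(a) gives the marginals.

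**(e)** Rescale the weights as in Lemma 10. The left side of (A.3) is finite and determined by (σ, θ) for all $f_l\in C_c^+$. We replace the functions $Kf_l$ by arbitrary $v_l\in C_c^+$, one index at a time. With the other arguments fixed, the left side has the form $\xi(Kf_l)$ for a positive measure ξ. The measure $\xi K$ is determined by the previous step and is locally finite by (A.1). Hence ξ is determined.

Thus all factorial moment measures of the point process $(w_j,Z_j)$ are determined. By (A.1) and Lemma 10, the $k$-th one gives mass at most $C_I^k$ to $(I\times\mathbb X)^k$, for each compact $I\subset(0,\infty)$. Factorial moment measures obeying such a bound determine the law of a point process [10, Proposition 4.12]. The law of $(p_i)_{i\ge1}$ is therefore unique. □
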